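# Offline Evaluation of Bandit Algorithms from Dependent Logs: A Sharp Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

The replay method evaluates any contextual-bandit learning algorithm from randomized logs, provided that the logged events are independent. Real logs violate this assumption, and we determine how much dependence offline evaluation can tolerate. The world may have a hidden state of any size, change over time, and react to the chosen arms. We assume only that each transition contracts total variation by a factor $\delta$, its Dobrushin coefficient.

For learning algorithms there is a sharp threshold at $\delta=1/2$. Below it, a new evaluator, *signed replay*, handles every $K$-armed algorithm with horizon $T$ from $T^{\alpha+3+o(1)}$ logged sequences, where $\alpha=\ln K/\ln\frac1{2\delta}$. It uses no model class, and every evaluator needs $T^{\alpha-o(1)}$ sequences. From $\delta=1/2$ on, $K^{\Theta(T)}$ sequences are needed, even for fully observed Markov contexts that ignore the arms. Finally, for every $\delta>0$, a black-box evaluator with a polynomial-size log must call the algorithm $\exp(\Omega(T/\log^2T))$ times.

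## 1. Introduction

A recommendation service would like to know how a learning algorithm will perform before users are exposed to it. Li, Chu, Langford and Wang [1] showed how to find out from a log of uniformly random recommendations. Their replay method keeps the events on which the algorithm agrees with the log. If events are i.i.d., the retained history has exactly the law of a live run.

The same paper reports that its own application violates this assumption. The article pool changes, visitors return, and a visitor who has already seen an article may be less likely to click on it. Such dependence undermines replay, which splices together events that were not neighbours in the log. A fixed policy forgets each splice. A learning algorithm remembers all of them, and any one may change the rest of its run. Keeping only logged sequences that match for all $T$ trials avoids splices, but costs a factor $K^T$.

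This paper asks whether weak dependence suffices to avoid that cost. We measure dependence by the Dobrushin coefficient $\delta$ of the world's transitions. For fixed $K\ge2$, $\delta$ and accuracy, with $\alpha=\ln K/\ln\frac1{2\delta}$, the answer is as follows.

| Dependence | Logged sequences needed | Calls to a black-box algorithm, given a sufficient polynomial-size log |
|---|---|---|
| $\delta=0$ | polynomial (replay) | polynomial |
| $0<\delta<1/2$ | between $T^{\alpha-o(1)}$ and $T^{\alpha+3+o(1)}$ | $\exp(T^{1\pm o(1)})$ |
| $\delta\ge1/2$ | $K^{\Theta(T)}$ | no polynomial-size log suffices |

We make three contributions.

1. We give an evaluator that cancels the effect of splices by inclusion–exclusion and has polynomial sample complexity for $\delta<1/2$ (Theorem 3).
2. We show that the threshold $1/2$ and the diverging exponent $\alpha$ apply to every evaluator (Theorem 4).
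3. We show that any positive amount of dependence rules out efficient general-purpose black-box evaluation, including evaluation with fitted simulators (Theorem 7).

**Related Work.** Refinements of replay [2, 3] retain the independence assumption. The evaluators of Mandel et al. [4] allow dynamics, but need recurring observed states or whole-episode matching. Whole-episode methods are exponential in the horizon [5].

The closest result is that of Hu and Wager [6]. Under a one-step contraction assumption of the kind used here, they obtain minimax rates for *memoryless* policies in partially observed worlds. Their rates are polynomial for every contraction factor below one, so no threshold appears.

Methods based on future-dependent value functions or on belief-space coverings need the target policy to have short or fading memory [7, 8]. Zhang and Jiang [9] ask when general history-dependent policies can be evaluated from polynomially many samples. Their positive results assume a realizable model class together with coverage and revealing conditions. Finite-window model estimation [10] has a cost that grows with the number of possible observations. To our knowledge, Theorem 3 is the first polynomial bound for arbitrary history-dependent policies under a mixing condition alone. Jajoo [11] proves exponential hardness caused by a history-dependent logger, in a world where one action preserves the hidden state perfectly. Our lower bounds use uniform logging and contracting transitions.

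Several ingredients have precedents. The expansion in Lemma 2 is that of Boolean cumulants [12]. Signed combinations of cut processes are used in quantum circuit cutting [13], at a cost exponential in the number of cuts. Backward induction over sampled successors is due to [14, 15]. Hiding structure in a huge random state space is a familiar lower-bound device [16]. What is new here is an error analysis that avoids the exponential cost of the signs, and a construction that matches it.

## 2. Contextual Bandit Problems with Dependent Events

### 2.1 Notation

There are $K\ge2$ arms and $T$ trials. A *world* consists of an initial law $\nu_\emptyset$ and transition kernels $P_{t,a}$. Its state $s_t$ determines a context $x_t$ and a payoff in $[0,1]$ for each arm. Starting from $s_1\sim\nu_\emptyset$, trial $t$ proceeds as follows.

1. The algorithm $\mathsf A$ sees $x_t$ and draws $a_t\sim\mathsf A(\cdot\mid h_{t-1},x_t)$.
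2. It sees the payoff $r_t$ of that arm and appends the *event* $(x_t,a_t,r_t)$ to its history.
3. The world moves to $s_{t+1}\sim P_{t,a_t}(s_t,\cdot)$.

All sets are countable for ease of notation, and their sizes play no role. Let $H_t$ be the set of all sequences of $t$ events. The algorithm is defined on all of them. We want to estimate the per-trial payoff
$$g_{\mathsf A}=\mathbf E\Big[\frac1T\sum_{t=1}^Tr_t\Big].$$

The *log* consists of $N$ independent $T$-trial sequences with uniformly random arms. An evaluator sees the log and has access to $\mathsf A$, but does not know the world. Its *error* is $\mathbf E|\hat g-g_{\mathsf A}|$. Importance weighting of whole sequences has error at most $\sqrt{K^T/N}$ in every world. Other logging policies and single-stream logs are treated at the end of Section 3.

### 2.2 Measures of Dependence

The *Dobrushin coefficient* of a world is
$$\delta=\max_{t,a}\ \sup_{s,s'}\ \tfrac12\|P_{t,a}(s,\cdot)-P_{t,a}(s',\cdot)\|_1 .$$
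The i.i.d. worlds of [1] have $\delta=0$.

Our upper bound holds under a more flexible condition. Let $\nu_{t,a}$ be the law of $s_{t+1}$ in a logged sequence, given $a_t=a$. We assume that, for known $c\in(0,1]$ and $\kappa\in(0,1)$,
$$\|P_{t,a}(s,\cdot)-c\,\nu_{t,a}\|_1\le\kappa\qquad\text{for all }t,a,s. \tag{1}$$

Since $\nu_{t,a}$ is an average of rows of $P_{t,a}$, every world with coefficient at most $\delta<1/2$ satisfies (1) with $c=1$ and $\kappa=2\delta$. Condition (1) also covers some worlds that mix arbitrarily slowly. For instance, if $P_{t,a}(s,\cdot)\ge c\,\nu_{t,a}$ for all $t,a,s$, then it holds with $\kappa=1-c$.

## 3. Offline Evaluation by Signed Replay

### 3.1 An Offline Evaluator

Let $h\in H_t$ with $t<T$. Write $\nu_h=\nu_{t,a}$, where $a$ is the last arm of $h$; for the empty history, $\nu_h$ is the initial law. A *cut* after $h$ replaces the world's next state by a fresh draw from $\nu_h$, while $\mathsf A$ keeps its memory $h$. Let $Q_m(h,\cdot)$ be the law of the next $m$ events after a cut.

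The log provides samples from $Q_m(h,\cdot)$ by rejection, as in [1]. Given a logged sequence, first require its arm at trial $t$ to equal the last arm of $h$. For $t=0$, toss a coin with success probability $1/K$ instead. Then accept the block $\omega$ of logged events at trials $t+1,\dots,t+m$ with probability
$$\prod_{i=1}^m\mathsf A(a_{t+i}\mid h\,\omega_{<i},\,x_{t+i}).$$

**Lemma 1.** *A logged sequence is accepted with probability $K^{-m-1}$, and an accepted block has law $Q_m(h,\cdot)$.*

*Proof.* The first test succeeds with probability $1/K$, and given success $s_{t+1}\sim\nu_h$. Let $q(\omega)$ be the probability, starting from $\nu_h$, of the contexts and payoffs in $\omega$ when its arms are played. The block $\omega$ is then logged with probability $K^{-m}q(\omega)$. Multiplying by the acceptance probability gives $K^{-m}Q_m(h,\omega)$. ∎

For a bounded function $\varphi$ on $\bigcup_{t\le T}H_t$, define
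$$(B_m\varphi)(h)=c\sum_\omega Q_m(h,\omega)\,\varphi(h\omega),$$
with value $0$ if $|h|+m>T$. Also define
$$C_j=\sum_{k\ge1}(-1)^{k-1}\sum_{\substack{m_1+\dots+m_k=j\\ m_i\ge1}}B_{m_1}\cdots B_{m_k}.$$
For example, $C_2=B_2-B_1B_1$ compares two consecutive events with two spliced ones.

Put $B=\sum_mB_m$ and $C=\sum_jC_j$, and write $C_{\le d}$ and $C_{>d}$ for partial sums. Operator norms refer to the supremum norm, so $\|B_m\|\le1$.

**Lemma 2.** *We have $C_j=B_j-\sum_{m<j}B_mC_{j-m}$ and $(I-C)^{-1}=I+B$. Under (1), $\|C_j\|\le\kappa^{j-1}$.*

*Proof.* The first identity follows by grouping terms according to $m_1$. The operator $B$ is nilpotent and $I-C=I-B+B^2-\cdots$, which gives the second.

For the norm bound, write $B_j$ as $c$ times a composition of kernels on pairs (history, state). These are one draw from $\nu_h$, $j$ steps that generate an event, and $j-1$ transitions between those steps. Replace each transition $P_{t,a}$ by the signed kernel $P_{t,a}-c\,\nu_{t,a}$ and expand the product. Each choice of a term $-c\,\nu_{t,a}$ is a cut, so the result is exactly $C_j$. The signed kernels have norm at most $\kappa$, and all the other kernels are stochastic. ∎

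Let $f$ be the average payoff on $H_T$ and zero on shorter histories, and put $V=(I+B)f$. Then
$$0\le V\le1,\qquad V(\emptyset)=c\,g_{\mathsf A},\qquad V=f+CV.$$
By Lemma 2, the functions $W_d=C_{\le d}V$ satisfy $|W_d|\le d$ and
$$W_0=0,\qquad W_d=\sum_{m=1}^dB_m(V-W_{d-m}). \tag{2}$$

The evaluator runs (2) backwards in time, approximating $V$ by $f+W_\ell$ and estimating each $B_m$ from the log.

For each $0\le t<T$ and $m\le\min(\ell,T-t)$, set aside $n$ *packets* of $K^{m+1}$ logged sequences. All packets are disjoint. Each sequence carries an independent uniform random number for its acceptance test. For $h\in H_t$, a packet *yields* the block of its first accepted sequence, if it has one. This happens with probability
$$\rho_m=1-(1-K^{-m-1})^{K^{m+1}}\ge\tfrac12 .$$
By Lemma 1, an unbiased estimate of $(B_m\varphi)(h)$ is
$$(\hat B_m\varphi)(h)=\frac c{n\rho_m}\sum_{\substack{\text{packets for }(t,m)\\ \text{that yield a block }\omega}}\varphi(h\omega).$$
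Set it to zero if $t+m>T$. The same packets serve all histories of length $t$.

> **Algorithm 1: Signed_Replay**
>
> Inputs: algorithm $\mathsf A$; the log; parameters $c,\ell,n$.
>
> 1. Set $R=\ell+1$ and $\hat W_0=0$. On $H_T$, set $\hat V=f$ and $\hat W_1=\dots=\hat W_\ell=0$.
> 2. For a history $h$ with $|h|<T$ and $d=1,\dots,\ell$, compute recursively
> $$\hat W_d(h)=\operatorname{clip}_{[-R,R]}\Big(\sum_{m=1}^d\hat B_m(\hat V-\hat W_{d-m})(h)\Big),\qquad \hat V(h)=\hat W_\ell(h).$$
> 3. Output $\hat g=\hat V(\emptyset)/c$.

The recursion visits at most $(n\ell+1)^T$ histories. It uses $\mathsf A$ only by asking for action probabilities.

### 3.2 Sample Complexity Result

**Theorem 3.** *Let $\varepsilon\in(0,1)$. Let $\ell$ be the least positive integer with $2T\ell(\ell+1)\kappa^\ell\le(1-\kappa)c\varepsilon$, and let*
$$n=\big\lceil4096\,\ell^8\,T\,(T+(c\varepsilon)^{-2})\big\rceil .$$
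*For every algorithm and every world satisfying (1), Algorithm 1 has error at most $\varepsilon$ and uses at most $2TnK^{\ell+1}$ logged sequences. For fixed $K,\kappa,c$, this number is*
$$\tilde O\big((T/\varepsilon)^{\ln K/\ln(1/\kappa)}\;T^2\,(T+\varepsilon^{-2})\big).$$

The bound does not depend on the number of states or contexts, or on the memory of the algorithm.

Unrolling (2) produces exponentially many terms of both signs, so one might expect errors to grow exponentially. The identity $(I-C)^{-1}=I+B$ prevents this. It says that all the signed routes from one trial to a later one add up to a single uncut run. An error made at the later trial is therefore averaged under a probability law. Clipping disturbs this cancellation, but we show that it is rare enough not to matter.

*Proof.* **Step 1: error identities.** Define
$$\eta_d=\hat W_d-\sum_{m=1}^dB_m(\hat V-\hat W_{d-m})=\xi_d+\chi_d .$$
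Here $\xi_d=\sum_{m\le d}(\hat B_m-B_m)(\hat V-\hat W_{d-m})$ is the sampling noise, and $\chi_d$ is the change made by clipping. All three functions vanish on $H_T$. We claim that
$$\hat W_d=C_{\le d}\hat V+\theta_d,\qquad\text{where }\ \theta_d=\eta_d-\sum_{j<d}C_j\eta_{d-j}. \tag{3}$$
To prove this by induction, substitute (3) for each $\hat W_{d-m}$ in the definition of $\eta_d$. The coefficient of $\hat V$ is $\sum_{m\le d}B_m(I-C_{\le d-m})=C_{\le d}$. For $1\le j<d$, the coefficient of $\eta_{d-j}$ is $-B_j+\sum_{m<j}B_mC_{j-m}=-C_j$. This proves (3).

Since $\hat V=f+\hat W_\ell$, equation (3) gives $(I-C)\hat V=f+\theta_\ell-C_{>\ell}\hat V$. Hence
$$\hat V-V=(I+B)(\theta_\ell-C_{>\ell}\hat V),\qquad \hat W_d-W_d=\theta_d+C_{\le d}(\hat V-V). \tag{4}$$

**Step 2: grouping by history length.** A *level-$\tau$ functional of weight $w$* is a nonrandom map
$$\Lambda_\tau(\eta)=\sum_{d=1}^\ell\sum_{h'\in H_\tau}\lambda(d,h')\,\eta_d(h'),\qquad\sum_{d,h'}|\lambda(d,h')|\le w .$$
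Put $\Gamma=2\ell^2$ and $\beta=TR\kappa^\ell/(1-\kappa)$. The choice of $\ell$ gives $\ell\beta\le c\varepsilon/2$.

Fix $h\in H_t$ with $t<T$. In the first identity of (4), evaluated at $h$, at most $\ell$ operator products reach any given level $\tau$, one for each term of $\theta_\ell$. Each has norm at most one. Also $|\hat V|\le R$ and $\|C_{>\ell}\|\le\kappa^\ell/(1-\kappa)$. Therefore
$$\Big|(\hat V-V)(h)-\sum_{\tau=t}^{T-1}\Lambda_\tau(\eta)\Big|\le\beta \tag{5}$$
for functionals $\Lambda_\tau$ of weight $\ell$.

Insert (5) in the second identity of (4). The operator $C_{\le d}$ has at most $\ell$ terms, each of norm at most one, and each reads only longer histories. The term $\theta_d$ adds weight at most one at each level. Thus
$$\Big|(\hat W_d-W_d)(h)-\eta_d(h)-\sum_{\tau=t+1}^{T-1}\Lambda'_\tau(\eta)\Big|\le\ell\beta\le\tfrac12 \tag{6}$$
for functionals $\Lambda'_\tau$ of weight $\ell^2+1\le\Gamma$.

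**Step 3: sampling noise.** Call $Z$ *$v$-sub-Gaussian* if $\mathbf Ee^{sZ}\le e^{s^2v/2}$ for all real $s$.

Condition on all packets for times greater than $\tau$. This fixes $\hat V$ and all $\hat W_d$ on histories longer than $\tau$. For $h'\in H_\tau$, the variable $\xi_d(h')$ is then a sum of at most $n\ell$ independent centered terms, each ranging over an interval of length at most $8R/n$. By Hoeffding's lemma it is conditionally $\sigma^2$-sub-Gaussian, with $\sigma^2=16\ell R^2/n$.

By convexity of the exponential, a level-$\tau$ functional of weight $\Gamma$ applied to $\xi$ is conditionally $\Gamma^2\sigma^2$-sub-Gaussian. This step needs no independence across $d$ or $h'$. Successive conditioning now shows that both
$$\sum_{\tau\ge t}\Lambda_\tau(\xi)\qquad\text{and}\qquad Z=\xi_d(h)+\sum_{\tau>t}\Lambda'_\tau(\xi)$$
are $v$-sub-Gaussian, where
$$T\Gamma^2\sigma^2\le\frac{256\,T\ell^7}{n}\le v:=\frac1{16\,\ell\,(T+(c\varepsilon)^{-2})}.$$
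In particular,
$$\mathbf E\big(|Z|-\tfrac12\big)_+\le\int_{1/2}^\infty2e^{-z^2/(2v)}\,dz\le4v\,e^{-1/(8v)}\le4v\,e^{-2\ell T}.$$

**Step 4: clipping.** We have $|W_d|\le R-1$. So $|\chi_d(h)|$ is at most the amount by which the distance between $W_d(h)$ and the unclipped value $\hat W_d(h)-\chi_d(h)$ exceeds one. By (6),
$$|\chi_d(h)|\le\big(|Z|-\tfrac12\big)_++\sum_{\tau>t}|\Lambda'_\tau(\chi)| .$$
Let $\gamma_t=\max_d\sup_{h\in H_t}\mathbf E|\chi_d(h)|$. Then
$$\gamma_t\le4v\,e^{-2\ell T}+\Gamma\sum_{\tau>t}\gamma_\tau .$$
Backward induction, together with $1+\Gamma\le e^{2\ell}$, gives
$$\Gamma\sum_{\tau=0}^{T-1}\gamma_\tau\le4v\,e^{-2\ell T}(1+\Gamma)^T\le4v .$$

**Step 5: conclusion.** Apply (5) at the empty history. Since $v\le(c\varepsilon)^2/16$,
$$\mathbf E|\hat V(\emptyset)-c\,g_{\mathsf A}|\le\sqrt v+4v+\beta\le c\varepsilon .$$
The packets contain at most $Tn\sum_{m\le\ell}K^{m+1}\le2TnK^{\ell+1}$ sequences. Finally, $\ell=\big(\ln(T/\varepsilon)+O(\ln\ln(T/\varepsilon))\big)/\ln(1/\kappa)$, which gives the stated order. ∎

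The theorem extends to two other kinds of log.

*Other logging policies.* Suppose the logger depends on the history of its own sequence, gives every arm probability at least $1/K'$, and records the probability $\mu_\tau$ of the arm it plays. Multiply the acceptance probability by $1/(K'\mu_\tau)$ for each arm tested. Lemma 1 then holds with $K'$ in place of $K$, where $\nu_{t,a}$ is the logged law of $s_t$ composed with $P_{t,a}$. The rest of the proof is unchanged.

*A single stream.* Suppose the world is time-homogeneous, has $\delta<1/2$, and starts from the stationary law of uniform logging. Algorithm 1 reads at most $\ell+1$ consecutive trials from each of its $N$ sequences. Take these windows from one stream, separated by $D=\lceil\log_2(N/\varepsilon)\rceil$ trials. Their joint law is within total variation $N\delta^D\le\varepsilon$ of that of independent windows. So one stream of $N(\ell+1+D)$ events gives error at most $2\varepsilon$.

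## 4. Limits of Offline Evaluation

### 4.1 The Threshold Is Sharp

The factor two in $\kappa=2\delta$ comes from bounding a signed kernel, and could appear to be an artifact of the proof. The next theorem shows that no evaluator can avoid it.

**Theorem 4.** *Let $\delta>0$, $\kappa=\min(2\delta,1)$ and $0<\varepsilon\le1/10$. Let $\ell\ge1$ be an integer with*
$$(\ell+1)\lceil10\varepsilon\kappa^{-\ell}\rceil\le T/2 .$$
*There is a deterministic algorithm $\mathsf A$ such that every evaluator with error at most $\varepsilon$ in all worlds of coefficient at most $\delta$ needs $N>K^\ell/8$.*

*This holds even if the evaluator knows $\mathsf A$ completely, payoffs are binary, the context is the entire state, and transitions do not depend on the arms.*

In these worlds, per-trial importance weighting evaluates any fixed policy from $K/\varepsilon^2$ sequences. The difficulty is thus caused entirely by the algorithm's memory.

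The construction passes a secret bit along the chain of contexts without loss, although any two rows of the transition kernel share at least half their mass. Decoding the bit requires $\ell$ consecutive payoffs of arm 1.

*Proof.* **The worlds.** Let $J=\lceil10\varepsilon\kappa^{-\ell}\rceil$, so that $10\varepsilon\le J\kappa^\ell\le2$. The first $J(\ell+1)$ trials form $J$ *stretches*, each with positions $i=0,\dots,\ell$. After the stretches, the context is constant and arm 1 pays $1$. The other arms always pay $0$.

Arithmetic on bits is modulo 2. Let $M=\lceil\log_2(TK^{2\ell})\rceil$. A world is specified by a secret bit $b$ and, for each stretch and position, two tables
$$p_i,\ z_i:\{0,1\}^{M+i}\to\{0,1\},\qquad\text{with }p_\ell\equiv0 .$$

The state at position $i$ is also the context. It is $(y_i,w_i,q_i,o_i)$, generated as follows.

- The label $y_i\in\{0,1\}^{M+i}$ and the bit $o_i$ are fresh and uniform.
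- The flag $q_0$ is $1$. For $i\ge1$, $q_i$ is a fresh Bernoulli$(\kappa)$ bit.
- The bit $w_i$ equals $u_i+p_i(y_i)$, where $u_0=b$. For $i\ge1$, $u_i$ is a fresh uniform bit if $q_i=0$, and otherwise
$$u_i=u_{i-1}+z_{i-1}(y_{i-1})+\big\langle(y_{i-1},w_{i-1}),\,y_i\big\rangle. \tag{7}$$

At position $i$, arm 1 pays the bit $z_i(y_i)+o_i$.

**The coefficient.** In a fixed world, $u_i=w_i+p_i(y_i)$ is a function of $(y_i,w_i)$. Hence the contexts form a Markov chain, and states with equal $(y_{i-1},w_{i-1})$ have equal rows.

For two other states at position $i-1$, couple their transitions by using the same fresh variables. The successors differ only if $q_i=1$ and the two values of (7) differ. The difference of those values is a nonconstant affine function of the uniform vector $y_i$. So the successors differ with probability $\kappa/2\le\delta$. All remaining transitions ignore the current state.

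**The algorithm.** $\mathsf A$ plays arm 1 throughout the stretches, and so learns each $z_i(y_i)$. If some stretch has all its flags equal to $1$, then summing (7) gives
$$b=w_\ell+\sum_{i<\ell}\Big(z_i(y_i)+\big\langle(y_i,w_i),y_{i+1}\big\rangle\Big).$$
After the stretches, $\mathsf A$ plays arm 1 if it has decoded $b=1$, and arm 2 otherwise. For all tables, therefore,
$$g_{\mathsf A}=\frac{J(\ell+1)}{2T}+bG,$$
where
$$G=\Big(1-\frac{J(\ell+1)}T\Big)\big(1-(1-\kappa^\ell)^J\big)\ge\frac{1-e^{-10\varepsilon}}2\ge3\varepsilon .$$

**The log.** Draw $b$ and all free table entries independently and uniformly, and suppose $N\le K^\ell/8$. Call the log *uninformative* if both of the following hold:

- no two sequences have the same label at the same trial;
- no logged stretch has both all flags equal to $1$ and arm 1 at positions $0,\dots,\ell-1$.

This event depends only on labels, flags and arms, which are independent of the world. It fails with probability at most
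$$TN^22^{-M}+NJ\kappa^\ell K^{-\ell}\le\tfrac1{64}+\tfrac14<0.3 .$$

Condition on all labels, flags, arms and bits $o_i$ of an uninformative log. Different logged stretches use disjoint table entries, so they are independent given $b$.

Consider one stretch. Each $w_i$ with $i<\ell$ is masked by its own uniform bit $p_i(y_i)$. Revealing the variables in time order shows that these $w_i$, the values $z_i(y_i)$, and the fresh bits drawn at zero flags are independent and uniform given $b$.

It remains to consider $w_\ell=u_\ell$. If some flag is zero, the fresh bit at the last zero flag is an unobserved summand of $w_\ell$. Otherwise arm 1 was missed at some position $i<\ell$, and $z_i(y_i)$ is an unobserved summand. In both cases $w_\ell$ is uniform given $b$ and everything else observed.

An uninformative log is therefore independent of $b$. Averaged over the random world, every evaluator has error at least $0.7\cdot G/2>\varepsilon$. ∎

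Let $N^*$ be the least number of sequences with which every algorithm can be evaluated to error $\varepsilon$ in all worlds of coefficient at most $\delta$.

**Corollary 5.** *Fix $K\ge2$ and $0<\varepsilon\le1/10$.*

1. *If $0<\delta<1/2$ and $\alpha=\ln K/\ln\frac1{2\delta}$, then $T^{\alpha-o(1)}\le N^*\le T^{\alpha+3+o(1)}$ as $T\to\infty$.*
2. *If $\delta\ge1/2$ and $T\ge4$, then $K^{\lfloor T/2\rfloor-1}/8<N^*\le\lceil K^T/\varepsilon^2\rceil$.*

*Proof.* The upper bounds come from Theorem 3 and whole-sequence importance weighting. For the lower bounds, apply Theorem 4 with $\ell=(\ln T-O(\ln\ln T))/\ln\frac1{2\delta}$ in the first case, and with $\ell=\lfloor T/2\rfloor-1$ in the second. ∎

The worlds above change over time. With many arms, the same threshold appears in time-homogeneous worlds.

**Example 6.** Let $\ell=\lfloor T/2\rfloor-1$ and $K=\ell+3$. Name the arms $0,\dots,\ell$, *win* and *lose*. The states are an initial idle state and triples $(i,y_i,w_i)$, where $i$ is called the layer and $w_i=u_i+p_i(y_i)$ as before.

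Arm $i$ leads to layer $i$ with a fresh label, and arm $0$ sets $u_0=b$. For $i\ge1$, the bit $u_i$ follows (7) with $z\equiv0$ if the current state is in layer $i-1$, and is fresh and uniform otherwise. The arms *win* and *lose* lead to the idle state. The arm *win* pays $1$ and all others pay $0$. The kernels do not depend on $t$, and any two rows for the same arm are within total variation $1/2$.

The algorithm plays $0,\dots,\ell$, decodes $b$, and then plays *win* if $b=1$ and *lose* otherwise. Its two possible values differ by at least $1/2$.

Suppose a log repeats no label and does not contain the arm sequence $0,\dots,\ell$. Then every $w_i$ with $i<\ell$ has its own mask, and every $w_\ell$ contains its own unobserved fresh bit. Such a log is independent of $b$. For large $M$ and $NT\le K^{\ell+1}/2$, it occurs with probability at least $0.45$, so the error exceeds $1/10$. Thus $T^{\Omega(T)}$ sequences are needed at $\delta=1/2$. For this $K$ and any fixed $\delta<1/2$, Theorem 3 needs only $T^{O(\log T)}$.

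### 4.2 Exponential Computation Is Necessary

Algorithm 1 makes $\exp(\tilde O(T))$ calls to $\mathsf A$, whereas replay makes polynomially many. We now show that this increase is unavoidable as soon as $\delta>0$.

A *black-box evaluator* learns about $\mathsf A$ only by querying $\mathsf A(\cdot\mid h,x)$. It may choose any $(h,x)$, logged or invented. In contrast, the query restriction in [9] permits only logged histories.

**Theorem 7.** *Let $\delta\in(0,1)$. Suppose a black-box evaluator uses $N$ sequences and at most $Q$ queries, and has error at most $1/10$ for every algorithm in every world of coefficient at most $\delta$. Put*
$$S=\lfloor T/2\rfloor,\qquad D=\lceil\log_2(16NT)\rceil,\qquad k=\lfloor S/D\rfloor,\qquad\lambda=\frac{\delta k^2}{35S}.$$
*If $\lambda\ge1$, then $Q\ge e^\lambda/4$. In particular, for fixed $\delta$ and $N\le T^{O(1)}$, we have $Q\ge\exp(\Omega(T/\log^2T))$.*

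The theorem applies to every method that runs the algorithm polynomially often, whether on replayed events, bootstrapped events, or the output of a fitted simulator. The proof uses an algorithm that can recognize a returning visitor. Every splice loses a chance of a return, and the algorithm notices the shortfall.

*Proof.* **The worlds.** In trials $1,\dots,S$, the state and context is $y_t\in\{1,\dots,M\}$, and $y_1$ is uniform. With probability $\delta$, $y_{t+1}=\psi_t(y_t)$; otherwise $y_{t+1}$ is uniform. Arm 1 pays $z_t(y_t)\in\{0,1\}$. After trial $S$, the context is constant and arm 1 pays $1$. The other arms pay $0$.

The coefficient is at most $\delta$. Draw all entries of the tables $\psi_t,z_t$ independently and uniformly. Below, $o(1)$ refers to $M\to\infty$.

**The algorithms.** A history of length $S$ *passes* if all its arms are 1, all its payoffs agree with the tables $z_t$, and
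$$\#\{t<S:\ y_{t+1}=\psi_t(y_t)\}\ \ge\ \delta(S-1)-\delta k/4 .$$
Both $\mathsf A_0$ and $\mathsf A_1$ play arm 1 for $S$ trials. Afterwards $\mathsf A_0$ plays arm 2. The algorithm $\mathsf A_1$, which has the tables built in, plays arm 1 if its first $S$ events pass, and arm 2 otherwise.

By Chernoff's bound, a live run fails to pass with probability at most $e^{-\delta k^2/(32S)}\le e^{-1}$. Hence $g_{\mathsf A_1}-g_{\mathsf A_0}\ge0.31$ in every world.

**The log.** With probability at least $15/16-o(1)$, no two logged sequences share a context at any trial $t\le S$, and no sequence plays arm 1 in $D$ consecutive trials. Fix such a log.

The likelihood factorizes over table entries, so they remain independent. An entry $z_t(y)$ is uniform unless the log reveals it. Call $(y,y')$ a *logged pair* at time $t$ if it occurs at trials $t,t+1$ of one sequence. The posterior probability that $\psi_t(y)=y'$ is $\delta+(1-\delta)/M$ for a logged pair, and at most $1/M$ for any other pair.

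**Passing histories are hard to find.** Fix any history of length $S$, and divide its first $kD$ trials into $k$ groups of $D$ consecutive trials. Each group contains either an unrevealed entry $z_t(y_t)$ or an adjacent pair that is not logged. Otherwise the whole group would lie in one logged sequence that played arm 1 throughout it. There are therefore two cases.

- At least $k/2$ entries $z_t(y_t)$ are unrevealed. The history then passes with probability at most $2^{-k/2}\le e^{-\lambda}$.
- At least $k/2$ pairs are not logged. Up to $o(1)$ in total variation, the count in the passing test is then binomial with mean at most $\delta(S-1)-\delta k/2$. By Bernstein's inequality, the history passes with probability at most
$$\exp\Big(-\frac{(\delta k/4)^2}{2\delta S+\delta k/6}\Big)+o(1)\le e^{-\lambda}+o(1).$$

**Conclusion.** Run the evaluator on $\mathsf A_0$. The answers do not depend on the tables, so the queries are determined by the log and the evaluator's coins. With probability at least $15/16-Qe^{-\lambda}-o(1)$, no queried history begins with a passing history. On that event, the evaluator gives the same output for $\mathsf A_1$. Adding its two errors and letting $M\to\infty$ gives
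$$0.2\ge0.31\,\big(15/16-Qe^{-\lambda}\big),$$
so $Q\ge e^\lambda/4$. ∎

## 5. Conclusions and Future Work

Independence gives replay both its statistical and its computational guarantees, and the two are lost at different points. Efficient general-purpose black-box evaluation fails under any fixed positive amount of dependence. Polynomial sample complexity survives, with no model of the world and no restriction on the learner, exactly until the Dobrushin coefficient reaches $1/2$.

Several questions remain open. Below the threshold, our bounds on the exponent of $T$ differ by an additive $3$. The sample lower bounds use either time-varying kernels or many arms, and we do not know whether a threshold exists for time-homogeneous worlds with a bounded number of arms. Finally, the hard algorithms were built for the proofs. It would be useful to find stability properties of practical learners under which the recursion (2) can be computed in polynomial time.
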